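# On the Optimality of Truncated-Hinge-Loss Support Vector Machines among Radial Kernel Classifiers in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Liu truncated the hinge loss of the Support Vector Machine (SVM) and reported gains in accuracy. We ask how far any change of loss can take a kernel classifier. Suppose that the input consists of a fixed number of informative variables with finite moments and $d$ independent standard Gaussian noise variables, and that the sample size satisfies $d^{m+\varepsilon}\le n\le d^{m+1-\varepsilon}$. We show that, as $d\to\infty$, no expansion in radial kernels (Gaussian scale mixtures) centered at the training points has a smaller misclassification rate than the best polynomial rule of degree $m$. This holds even if an oracle picks all coefficients and bandwidths. With a suitably tuned Gaussian kernel, the globally optimized SVM that truncates the hinge loss of the smallest pairwise margin attains this limit. Under the same tuning, the convex SVM can miss it badly, and so can the truncated Lee–Lin–Wahba machine when there are many classes. We also derive a superpolynomial lower bound for every bounded kernel on the Hilbert sphere, for predictions that survive an arbitrarily small, prescribed error in the kernel values.

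*Key words and phrases.* Classification, high-dimensional asymptotics, kernel methods, polynomial barrier, Ramsey theory, truncation.

## 1. Introduction

Many classifiers are linear combinations of kernel functions centered at the training points. The SVM, kernel logistic regression and their relatives differ only in how they choose the coefficients. Wu and Liu proposed to choose them with a truncated hinge loss, which is bounded and therefore closer to the misclassification rate. They gave two multicategory versions. The robust SVM (RSVM) of [WL07a] truncates the hinge loss of the smallest pairwise margin. The robust multicategory SVM (RMSVM) of [WL07b] truncates the loss of [LLW04]. Both were more accurate than their convex counterparts in experiments. Fisher consistency cannot explain this gain for the RMSVM, since the loss of [LLW04] has that property too. Nor does it tell us whether some other loss would gain more.

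To answer these questions one needs to know the best accuracy that any choice of coefficients can reach. For regression this is understood. On the sphere in dimension $d$, inner-product kernel expansions with $n\le d^{m+1-\varepsilon}$ terms do no better in mean square than polynomials of degree $m$ [GMMM21]. Related barriers hold for ridge regression over a wide range of bandwidths [DWY21]. These results do not bound the misclassification rate, because a function can have the right sign almost everywhere and still be nearly uncorrelated with the label.

Less is known for classification. The lower bounds of [DLS14] allow general kernels but need a convex loss. Those of [BMT19] concern representations that make no errors at all. Truncated losses escape both. The work closest to ours is [WLLM19], which shows for one distribution that every expansion in a neural tangent kernel needs order $d^2$ observations to classify well. The difficulty of passing from squared error to the misclassification rate is discussed in [KMS20].

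In this paper, we determine the best misclassification rate of radial kernel expansions when a fixed problem is padded with $d$ Gaussian noise variables and $n$ grows like a non-integer power of $d$. It equals the error of the best polynomial rule whose degree is the integer part of that power. To our knowledge, this is the first version of the barrier of [GMMM21] for the misclassification rate that holds in every degree. We then show that a global solution of the RSVM attains the barrier, with the bandwidth rule of [WL07b] and a suitable penalty. In this setting, no other loss, penalty, radial kernel or algorithm can improve on it asymptotically. Under the same tuning, neither the convex SVM nor the RMSVM with many classes has this property.

Section 2 describes the model and the two truncated machines. Section 3 proves the barrier, and Section 4 examines which machines attain it. Section 5 gives a worst-case lower bound for arbitrary bounded kernels evaluated with finite precision. Section 6 works out two examples, and Section 7 discusses what remains open.

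## 2. Kernel Classifiers and Their Truncated Variants

### 2.1. Kernel Expansions with Noise Variables

Fix $k\ge2$, $r\ge1$ and the law of a pair $(U,Y)\in\mathbb R^r\times\{1,\dots,k\}$. We assume only that $U$ has finite moments of all orders. The input is
$$X=(U,Z),\qquad Z\sim N(0,I_d)\text{ independent of }(U,Y).$$
The training sample consists of $n$ independent copies $(x_i,y_i)$, with $x_i=(u_i,z_i)$. In Sections 3 and 4, limits are taken as $d\to\infty$.

The error of a decision vector $\boldsymbol f=(f_1,\dots,f_k)$ is
$$\mathrm{Err}(\boldsymbol f)=P\{f_Y(X)\le\max_{j\ne Y}f_j(X)\}.$$
Let $E_m$ be the infimum of $\mathrm{Err}$ over vectors of polynomials in $u$ of degree at most $m$.

We call $K$ a *radial kernel* if $K(x,x')=\int e^{-a|x-x'|^2}d\mu(a)$ for a finite nonnegative measure $\mu$ on $[0,\infty)$. These are exactly the continuous functions of distance that are positive definite in every dimension [Sch38]. They include the Gaussian, Laplace and Matérn kernels with any bandwidth. Let $\mathcal F_n$ be the set of all expansions
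$$\boldsymbol f(x)=\boldsymbol b+\sum_{i=1}^n\boldsymbol v_iK_i(x,x_i),\qquad \boldsymbol b,\boldsymbol v_i\in\mathbb R^k,\tag{2.1}$$
where each training point may have its own radial kernel $K_i$. The coefficients are unrestricted.

### 2.2. Two Truncated Hinge Losses

Let $f_j=h_j+b_j$, where $h_j$ lies in the reproducing kernel Hilbert space (RKHS) of $K_\sigma(x,x')=\exp(-|x-x'|^2/2\sigma^2)$. The machines considered here minimize
$$\frac Cn\sum_{i=1}^n\Lambda(y_i,\boldsymbol f(x_i))+\frac12\sum_{j=1}^k\|h_j\|^2\qquad\text{subject to }\sum_jf_j=0.\tag{2.2}$$
By the representer theorem, the minimization can be restricted to expansions of the form (2.1).

For the RSVM we truncate at zero:
$$\Lambda(y,\boldsymbol f)=\min\Big\{1,\big[1-\min_{j\ne y}(f_y-f_j)\big]_+\Big\}.\tag{2.3}$$
This is also a $\psi$-learning loss [LS06]. The RMSVM, with a fixed $s\ge0$, uses
$$\Lambda(y,\boldsymbol f)=\sum_{j\ne y}T_s(f_j),\qquad T_s(t)=\min\{[1+t]_+,1+s\}.\tag{2.4}$$
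For $k=2$ and $s=0$ the two machines agree up to scaling. For $k=2$, (2.4) without truncation gives the ordinary SVM.

## 3. Polynomial Barrier for the Misclassification Rate

We use two published results.

**(F1)** [CW01] If $P\ne0$ is a polynomial of degree at most $M$ in a standard Gaussian vector, then $\Pr\{|P|\le\lambda\|P\|_2\}\le cM\lambda^{1/M}$ for all $\lambda>0$, with $c$ absolute.

**(F2)** [GMMM21, Proposition 3] Fix $\ell\ge1$ and $\varepsilon>0$, and let $n\le d^{\ell-\varepsilon}$. Let $\theta_1,\dots,\theta_n$ be independent and uniform on the unit sphere of $\mathbb R^d$. Let $Q_\ell$ be the Gegenbauer polynomial of degree $\ell$ for this sphere, with $Q_\ell(1)=1$. Then $\|(Q_\ell(\langle\theta_i,\theta_j\rangle))_{ij}-I\|_{\rm op}\to0$ in probability.

Below, the sign function takes the values $-1,0,1$.

**THEOREM 3.1.** *Fix an integer $m\ge0$, $\varepsilon\in(0,1)$ and $\zeta>0$, and let $n\le d^{m+1-\varepsilon}$. In the model of Section 2.1, the sample has the following properties with probability tending to one.*

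*(a) For all radial kernels $K_1,\dots,K_n$, one can assign to each real-valued expansion $f=b+\sum_iv_iK_i(\cdot,x_i)$ a function $f^\circ(u,z)$ with*
$$P\{\operatorname{sign}f(X)\ne\operatorname{sign}f^\circ(X)\}\le\zeta.$$
*The function $f^\circ$ is linear in $(b,v_1,\dots,v_n)$, and for each $z$ it is a polynomial in $u$ of degree at most $m$.*

*(b) Every $\boldsymbol f\in\mathcal F_n$ satisfies $\mathrm{Err}(\boldsymbol f)\ge E_m-\zeta$.*

**PROOF.** To deduce (b), apply (a) with $\zeta/k^2$ to all differences $f_j-f_l$. By linearity, $\mathrm{Err}(\boldsymbol f)\ge\mathrm{Err}(\boldsymbol f^\circ)-\zeta$. Conditioning on $Z$ gives $\mathrm{Err}(\boldsymbol f^\circ)\ge E_m$.

We prove (a) in five steps. The wide components of the kernels can be replaced by Taylor polynomials (Step 1). Among the narrow components, one training point dominates (Step 2). The two kinds rarely balance each other (Step 3). Step 4 combines these facts to obtain a polynomial in $(u,|u|^2)$, and Step 5 removes $|u|^2$.

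*Notation.* Put
$$\ell=m+1,\quad\delta=\frac{\varepsilon}{20\ell},\quad L=\log d,\quad\rho=d^{\delta-1/2},\quad A_1=d^\delta,\quad A_2=d^{3\delta}.$$
After rescaling the mixing measures, $K_i(x,x_i)=\kappa_i(\xi_i(z)+\Delta_i)$, where
$$\kappa_i(\xi)=\int e^{a\xi}d\mu_i(a),\qquad\xi_i(z)=-\frac{|z-z_i|^2+|u_i|^2}{2\sqrt d},\qquad\Delta_i=\frac{\langle u_i,u\rangle-|u|^2/2}{\sqrt d}.$$
Write $\kappa_i^{\le A}$ and $\kappa_i^{>A}$ for the integrals over $a\le A$ and $a>A$.

With probability tending to one, the sample satisfies three conditions.

1. $|u_i|\le d^{\delta/2}$ for all $i$.
2. $\big||z_i|^2-d\big|\le L\sqrt d$ for all $i$, and $|\langle z_i,z_j\rangle|\le L\sqrt d$ for $i\ne j$.
3. Project the $z_i$ onto an independent, uniformly random hyperplane and normalize them to unit vectors $\theta_i$. With conditional probability $1-o(1)$, the matrix $(Q_\ell(\langle\theta_i,\theta_j\rangle))$ for dimension $d-1$ has all eigenvalues at least $1/2$.

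The first two follow from union bounds. The third follows from (F2) and Markov's inequality.

Fix such a sample and a point $u$ with $|u|\le L$, so that $|\Delta_i|\le\rho$ for large $d$. In Steps 1–4, probabilities refer to $Z$. All estimates are uniform in the sample, $u$, the kernels and the coefficients. Call $z$ *typical* if $\big||z|^2-d\big|\le L\sqrt d$ and $|\langle z,z_i\rangle|\le L\sqrt d$ for all $i$. Then $Z$ is typical with probability $1-o(1)$.

*Step 1: wide components.* Let $A\in\{A_1,A_2\}$ and $\eta=d^{-\delta}/A$. Define
$$g(z)=b+\sum_iv_i\kappa_i^{\le A}(\xi_i(z)+\Delta_i),$$
and let $D_i$ be the $\ell$th derivative of $\kappa_i^{\le A}$. Write $Z=\bar z+\eta G$ with $\bar z=\sqrt{1-\eta^2}\,Z_0$, where $Z_0$ and $G$ are independent standard Gaussian vectors. Let $N^2=E[g(Z)^2\mid\bar z]$. We claim that, with probability $1-o(1)$,
$$N/L\le|g(Z)|\le LN,\tag{3.1}$$
$$\rho^\ell\sum_i|v_i|D_i(\xi_i(Z)+\rho)\le d^{-\varepsilon/5}|g(Z)|.\tag{3.2}$$

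Condition on a value of $\bar z$ for which $Z_0$ is typical and the eigenvalue bound holds on the hyperplane $\bar z^\perp$. Put $\bar\xi_i=E[\xi_i(Z)\mid\bar z]$ and $V_i=|v_i|D_i(\bar\xi_i+\Delta_i)$.

We first bound $N$ from below. Let $\mathcal H$ be the space of homogeneous harmonic polynomials of degree $\ell$ on $\bar z^\perp$, viewed as functions of $G$. Tilting the law of $G$ by $e^{a\xi_i(Z)}$ gives an isotropic Gaussian law with mean $\lambda_a(z_i-\bar z)$, where $\lambda_a=a\eta/(\sqrt d+a\eta^2)$. By the mean value property, every $H\in\mathcal H$ satisfies
$$E\big[e^{a\xi_i(Z)}H(G)\big]=E\big[e^{a\xi_i(Z)}\big]\,(\lambda_a|z_i^\perp|)^\ell H(\theta_i),$$
where $z_i^\perp$ is the projection of $z_i$ onto $\bar z^\perp$. For $a\le A$ we have $\lambda_a|z_i^\perp|\ge a\eta/2$. Jensen's inequality and $EH=0$ therefore give
$$E[gH]=\sum_ic_iH(\theta_i),\qquad|c_i|\ge(\eta/2)^\ell V_i,$$
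with $c_i$ not depending on $H$.

For the Gaussian inner product, the reproducing kernel of $\mathcal H$ at unit vectors is $\alpha_dQ_\ell(\langle\theta,\theta'\rangle)$. Here $\alpha_d=\dim\mathcal H/E|G^\perp|^{2\ell}\to1/\ell!$. Projecting $g$ onto $\mathcal H$, we obtain a constant $c>0$ with
$$N^2\ge\alpha_d\sum_{i,j}c_ic_jQ_\ell(\langle\theta_i,\theta_j\rangle)\ge c\,\eta^{2\ell}\sum_iV_i^2.$$
Consequently,
$$\sum_iV_i=O(\sqrt n\,\eta^{-\ell}N).\tag{3.3}$$
If $N=0$, both claims are now trivial, so assume $N>0$.

Next we approximate $g$ by a polynomial in $G$. The fluctuation
$$\chi_i=\xi_i(Z)-\bar\xi_i=\frac{\eta\langle z_i-\bar z,G\rangle}{\sqrt d}-\frac{\eta^2(|G|^2-d)}{2\sqrt d}$$
satisfies $Ee^{|\chi_i|/\eta}=O(1)$. Let $M=\ell+\lceil\ell/\delta\rceil$, and expand $\kappa_i^{\le A}$ about $\bar\xi_i+\Delta_i$ to degree $M-1$. The $i$th term of $g$ has remainder at most $A^{M-\ell}|\chi_i|^Me^{A|\chi_i|}V_i$. By (3.3), the total remainder has $L^2$ norm
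$$O\Big(\eta^\ell(A\eta)^{M-\ell}\sum_iV_i\Big)=O(d^{-\ell}\sqrt n\,N)=O(d^{-1/2}N).$$
The Taylor part has degree at most $2M$ in $G$. Thus (F1) and Chebyshev's inequality give (3.1).

Finally, $\max_iA|\chi_i|\le1$ except with probability $O(ne^{-d^\delta})$, and $A\rho\le1$. On that event, $|v_i|D_i(\xi_i(Z)+\rho)\le e^3V_i$. By (3.1) and (3.3), the left side of (3.2) is
$$O\big(L\sqrt n\,(\rho/\eta)^\ell\big)|g(Z)|=O(Ld^{-\varepsilon/4})|g(Z)|.$$
This proves the claim. From now on, $g_1$ and $g_2$ denote $g$ for $A=A_1$ and $A=A_2$.

*Step 2: one narrow term dominates.* This step uses a shifting argument in the spirit of the Gaussian perimeter bounds of [Naz03]. Let $e_i=|v_i|\kappa_i^{>A_1}$. Discard the indices with $e_i\equiv0$, and suppose that some remain. The remaining $e_i$ are strictly increasing. For $0\le h\le1$, let
$$I_i(h)=\{z:\ \max_j\xi_j(z)\le-1,\ \ e_i(\xi_i(z)-h)\ge e_j(\xi_j(z)+h)\text{ for all }j\ne i\}.$$
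These sets shrink as $h$ grows. For positive values of $h$, sets with different indices $i$ are disjoint. Every typical point lies in some $I_i(0)$. With $\beta=d^{-\delta/2}$, we claim that
$$P\Big\{Z\in\bigcup_iI_i(\beta)\Big\}=1-o(1).\tag{3.4}$$

Let $B_i$ be the set of typical points in $I_i(0)\setminus I_i(\beta)$. For $0<\lambda\le L^{-2}$, define
$$\Phi_{i,\lambda}(z)=(1+\lambda/\sqrt d)\,z+2\lambda z_i/\sqrt d.$$
At a typical point, this map increases $|z|^2/2$ by $\lambda\sqrt d+O(\lambda L)$. It increases $\langle z,z_j\rangle$ by $2\lambda\sqrt d\,1\{i=j\}+O(\lambda L)$. Its log-Jacobian is $\lambda\sqrt d+O(\lambda^2)$. It follows that
$$P\{Z\in\Phi_{i,\lambda}(B_i)\}\ge e^{-O(\lambda L)}P\{Z\in B_i\}\ge\tfrac12P\{Z\in B_i\}.$$

The same estimates show that the map raises $\xi_i$ by $\lambda$ and lowers every other $\xi_j$ by $\lambda$, with errors less than $\beta$. For $1\le l\le J=\lfloor1/(3\beta L^2)\rfloor$, we therefore have
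$$\Phi_{i,3l\beta}(B_i)\subset I_i((3l-1)\beta)\setminus I_i((3l+2)\beta).$$
These sets are disjoint over all pairs $(i,l)$. Hence $\sum_iP\{Z\in B_i\}\le2/J\to0$, which proves (3.4).

*Step 3: wide and narrow components rarely balance.* Put
$$S^\pm=\sum_i|v_i|\kappa_i^{>A_2}(\xi_i(Z)\pm\rho).$$
We claim that, with probability $1-o(1)$,
$$S^+\le d^{-\ell}|g_1(Z)|\qquad\text{or}\qquad S^->d^\ell|g_1(Z)|.\tag{3.5}$$
Use the decomposition of Step 1 with $A=A_1$, so that $\eta=d^{-2\delta}$, and assume that $Z_0$ is typical. The claim is immediate if $S^\pm$ vanish identically or $N=0$. Otherwise, on the event (3.1), failure of (3.5) implies
$$S^+\ge d^{-\ell-1}N\qquad\text{and}\qquad S^-\le d^{\ell+1}N.\tag{3.6}$$

Condition on $\bar z$ and on the component of $G$ orthogonal to it. The remaining coordinate $G_0=-\langle G,\bar z\rangle/|\bar z|$ is standard normal. For $|G_0|\le L$ and every $i$,
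$$\frac{\partial\xi_i}{\partial G_0}=\frac\eta{\sqrt d}\Big(|\bar z|-\eta G_0-\frac{\langle z_i,\bar z\rangle}{|\bar z|}\Big)\ge\frac\eta2.$$
Suppose that (3.6) holds at two values $t<t'$ of $G_0$ in $[-L,L]$, and put $h=\eta(t'-t)/2-2\rho$. If $h\ge0$, then $S^-(t')\ge e^{A_2h}S^+(t)$, so $h\le(2\ell+2)L/A_2$. In either case,
$$t'-t=O\big((\rho+L/A_2)/\eta\big)=o(1).$$
Thus (3.6) has probability $o(1)$, and (3.5) follows.

*Step 4: the replacement.* Define $\tilde f$ by changing the factor $e^{a\Delta_i}$ inside the integrals that define $f$. For $a\le A_2$, replace it by $\sum_{j\le m}(a\Delta_i)^j/j!$. For $a>A_2$, replace it by $1$. All replacement factors lie in $[1/2,2]$, since $A_2\rho\to0$. The function $\tilde f$ is linear in the coefficients. For fixed $z$, it is a polynomial of total degree at most $m$ in the $r+1$ variables $(u,|u|^2)$.

Work on the events of Steps 1–3. Let $\tilde g_1,\tilde g_2$ be the parts of $\tilde f$ corresponding to $g_1,g_2$. Taylor's theorem and (3.2) give $|g_j-\tilde g_j|\le d^{-\varepsilon/5}|g_j|$. There are two cases in (3.5).

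- $S^+\le d^{-\ell}|g_1|$. Since $a^\ell\ge1$ on $(A_1,A_2]$, (3.2) with $A=A_2$ gives $|g_2-g_1|\le\rho^{-\ell}|g_2|\le d^{\ell/2}|g_2|$. Hence $S^+\le2d^{-\ell/2}|g_2|$. Both $|f-g_2|$ and $|\tilde f-\tilde g_2|$ are at most $S^+$. Thus $f$ and $\tilde f$ have the sign of $g_2$.

- $S^->d^\ell|g_1|$. Take $i$ from (3.4) and put $e=e_i(\xi_i-\rho)>0$. For $j\ne i$,
$$e_j(\xi_j+\rho)\le\exp(-A_1\beta/2)\,e_j(\xi_j+\beta)\le\exp(-d^{\delta/2}/2)\,e.$$
These terms sum to $o(e)$. Hence $S^-\le2e$, and so $g_1$ and $\tilde g_1$ are $o(e)$. In both $f$ and $\tilde f$, the part of the $i$th term with $a>A_1$ has the sign of $v_i$ and size at least $e/2$. Thus $f$ and $\tilde f$ have the sign of $v_i$.

Since $P\{|U|>L\}\to0$, we conclude that $P\{\operatorname{sign}f(X)\ne\operatorname{sign}\tilde f(X)\}=o(1)$, uniformly over all expansions.

*Step 5: removing $|u|^2$.* We may assume $m\ge1$. Fix a large integer $q$ and write $Z=(W,Z')$ with $W\in\mathbb R^q$. Apply Steps 1–4 with $(U,W)$ as the informative variable and $\varepsilon/2$ in place of $\varepsilon$. For each $z'$, we obtain
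$$\tilde f=P(u,w,|u|^2+|w|^2),$$
where $P(u,w,t)$ has total degree at most $m$.

Let $\{H_\nu\}$ be a basis of homogeneous harmonic polynomials on $\mathbb R^q$ of degree at most $m$, orthonormal on the unit sphere. Expand $P$ in the functions $|w|^{2l}H_\nu(w)$, and substitute $t-|u|^2$ for $|w|^2$. This gives
$$\tilde f=\sum_\nu c_\nu(u,|u|^2+|w|^2)H_\nu(w),$$
where $c_\nu(u,t)$ has degree at most $m$ in $u$ and at most $m$ in $t$. Define
$$f^\circ=\sum_\nu c_\nu(u,|w|^2)H_\nu(w).$$
This is linear in $P$ and has degree at most $m$ in $u$.

Fix $u$ and $z'$, and take $L^2$ norms over $W$. Terms with different $\nu$ are orthogonal. If $H_\nu$ has degree $j$, the weight $|W|^{2j}$ changes the law of $|W|^2$ to $\chi^2_{q+2j}$. As $q\to\infty$, all moments of $(\chi^2_{q+2j}-q)/\sqrt{2q}$ converge to standard normal moments. In this standardized variable, passing from $f^\circ$ to $\tilde f$ shifts a polynomial of degree at most $m$ by $|u|^2/\sqrt{2q}$. Therefore, for large $q$ and $|u|^2\le\sqrt q$,
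$$\|\tilde f-f^\circ\|_2\le c_m|u|^2q^{-1/2}\|f^\circ\|_2.$$

The degree of $f^\circ$ in $w$ is at most $3m$. By (F1) and Chebyshev's inequality, the probability over $W$ that the two signs differ tends to zero as $q\to\infty$, uniformly in $P$. By dominated convergence over $U$, we can fix $q$ so that its average is at most $\zeta/2$. Letting $d\to\infty$ proves (a). □

## 4. Optimality of Truncation

Throughout this section, $m\ge0$ and $\varepsilon\in(0,1)$ are fixed, and
$$c_1d\le\sigma^2\le c_2d,\qquad C/d^m\to\infty,\qquad C/n\to0,\qquad n\le d^{m+1-\varepsilon},\tag{4.1}$$
for constants $0<c_1<c_2$. The parameter $C$ is deterministic, while $\sigma$ may depend on the data.

In [WL07b], $\sigma$ is a quartile of the between-class distances. In our model this rule gives $\sigma^2/d\to2$ in probability. The choice $C=n/\log n$ satisfies (4.1) whenever $d^{m+\varepsilon}\le n\le d^{m+1-\varepsilon}$.

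**LEMMA 4.1.** *Let $\Lambda(y,\cdot)$ be a fixed Lipschitz loss, and let $1\le R=o(\sqrt n)$. The difference between empirical and expected loss tends to zero in probability, uniformly over $\sigma$ as in (4.1) and over $\boldsymbol f$ with all $\|h_j\|,|b_j|\le R$. For the losses (2.3) and (2.4), the bound on the $b_j$ is unnecessary.*

**PROOF.** The contraction inequality of [Mau16] bounds the Rademacher average of a Lipschitz loss by a constant times the sum of the Rademacher averages of the coordinates $f_j$. After symmetrization, the expected uniform deviation is therefore
$$O\Big(\frac Rn\Big[\sqrt n+\big(E\sup_\sigma\Gamma(\sigma)\big)^{1/2}\Big]\Big),\qquad\Gamma(\sigma)=\sum_{i,j}\epsilon_i\epsilon_jK_\sigma(x_i,x_j),$$
where the $\epsilon_i$ are independent random signs. For fixed $\sigma$, $E\Gamma(\sigma)=n$. The function $\sigma\partial_\sigma K_\sigma$ is bounded by $1$ and vanishes on the diagonal, so $E|\sigma\Gamma'(\sigma)|\le\sqrt2\,n$. Integrating over $\sigma$ gives $E\sup_\sigma\Gamma(\sigma)=O(n)$, which proves the first assertion.

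For (2.4), clipping each $b_j$ at $\pm(R+1+s)$ leaves the loss unchanged. For (2.3), sort the $b_j$, shrink every consecutive gap larger than $2R+1$ to that value, and subtract a common constant. This also leaves the loss unchanged. In both cases the new intercepts are $O(R)$. □

**THEOREM 4.2.** *Assume (4.1). Let $\hat{\boldsymbol f}$ be an expansion in $K_\sigma$ that minimizes (2.2) with the RSVM loss (2.3), up to an additive error $o(C)$. Then, in probability,*
$$\mathrm{Err}(\hat{\boldsymbol f})\to E_m\qquad\text{and}\qquad\inf_{\boldsymbol f\in\mathcal F_n}\mathrm{Err}(\boldsymbol f)\to E_m.$$

**PROOF.** By Theorem 3.1, it suffices to bound $\mathrm{Err}(\hat{\boldsymbol f})$ from above. Fix $\zeta>0$ and a polynomial vector $\boldsymbol p$ of degree at most $m$ with $\mathrm{Err}(\boldsymbol p)<E_m+\zeta$. We may subtract the mean of its coordinates and multiply by a large constant. Then $\sum_jp_j=0$ and
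$$P\Big\{\min_{j\ne Y}\big(p_Y(U)-p_j(U)\big)<e^{1/c_1}\Big\}<E_m+\zeta.$$

Put $\boldsymbol f^*(x)=e^{-|x|^2/2\sigma^2}\boldsymbol p(u)$. The functions $e^{-|x|^2/2\sigma^2}x^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$ are orthonormal in the RKHS [SHS06]. Hence $\sum_j\|f_j^*\|^2=O(d^m)=o(C)$. Also $e^{-|X|^2/2\sigma^2}\ge e^{-1/c_1}$ on the event $|X|^2\le2d$, whose probability tends to one. The objective at $\boldsymbol f^*$ is thus at most $C(E_m+\zeta+o_P(1))$.

It follows that $\hat{\boldsymbol f}$ has empirical loss at most $E_m+\zeta+o_P(1)$, and that its RKHS norms are $O(\sqrt C)=o(\sqrt n)$. Lemma 4.1 gives the same bound for its expected loss. The loss (2.3) dominates the indicator of misclassification, and $\zeta$ was arbitrary. □

The next theorem shows that both the truncation and the way it is applied matter. Part (a) adapts the use of distant outliers and moment matching in [BLSS12, DLS14].

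**THEOREM 4.3.** *Assume (4.1).*

*(a) For every $m\ge1$ and $\zeta>0$, there is a binary problem with $r=1$ and $E_m\le\zeta$ on which the convex SVM has error at least $1/2-\zeta$ with probability tending to one.*

*(b) Let $\pi=\max_jP\{Y=j\}$. Every global solution $\hat{\boldsymbol f}$ of the RMSVM satisfies*
$$1-\mathrm{Err}(\hat{\boldsymbol f})\le\Big[2(2+s)\,\pi\binom{m+r}r\Big]^{1/2}+o_P(1).$$

**PROOF.** For part (a), use labels $\pm1$ and write $f=f_1=h+b$. Let $l_1,\dots,l_{m+1}$ be the Lagrange polynomials for the nodes $B,2B,\dots,(m+1)B$. The signed measure
$$\nu=\delta_1-\delta_{-1}-\sum_j\big(l_j(1)-l_j(-1)\big)\delta_{jB}$$
annihilates polynomials of degree at most $m$. Its total variation on the nodes is $O(1/B)$. Given a small $\theta>0$, choose $B>1$ so that this is at most $\theta$.

Put $\nu_1=\nu^++\theta\delta_{-1}$ and $\nu_2=\nu^-+\theta\delta_{-1}$. These measures have the same mass $|\nu_2|$. Define
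$$P\{U\in\cdot,\,Y=1\}=(1+\theta)\nu_1/c,\qquad P\{U\in\cdot,\,Y=-1\}=\nu_2/c,$$
where $c=2+O(\theta)$ normalizes the law. The rule $\operatorname{sign}(u)$ shows that $E_m=O(\theta)$.

We use $(1+\theta)[t]_+\ge t+\theta|t|$ for the positive class and $[t]_+\ge t$ for the negative class. This gives
$$c\,E[1-Yf(X)]_+\ge2|\nu_2|+\theta\int E|1-f(u,Z)|\,d\nu_1(u)-\int Ef(u,Z)\,d\nu(u).\tag{4.2}$$
Comparing the SVM solution with $f=0$ shows that $\|h\|=O(\sqrt C)$ and that its average hinge loss is at most $1$. Both class frequencies are bounded below with probability tending to one, so $|b|\le\|h\|+O(1)$. By comparison with the constant $f=1$ and Lemma 4.1, the left side of (4.2) is at most $2|\nu_2|+o_P(1)$.

The reproducing property gives $|\partial_u^{m+1}h|=O(\|h\|\sigma^{-m-1})=o(1)$ everywhere. By Taylor's theorem, the last integral in (4.2) is $o(1)$. Hence $E|1-f(-1,Z)|\to0$ in probability. The error is therefore at least $P\{U=-1,Y=-1\}-o_P(1)\ge1/2-O(\theta)-o_P(1)$. Taking $\theta$ small proves (a).

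For part (b), the constant vector $(k-1,-1,\dots,-1)$ has objective at most $C(1+s)$. Since $T_s(t)\ge1$ for $t>0$, Lemma 4.1 gives
$$E\,\#\{j\ne Y:\hat f_j(X)>0\}\le1+s+o_P(1).\tag{4.3}$$
Apply Theorem 3.1(a) to the coordinates of $\hat{\boldsymbol f}$ and their differences. We obtain a sum-to-zero vector $\boldsymbol f^\circ$ with the same accuracy and the same bound (4.3), up to arbitrarily small errors.

Fix $z$, and let $a(u)=\boldsymbol f^\circ(u,z)/\|\boldsymbol f^\circ(u,z)\|_1$, with $0/0=0$. For any points $u^{(1)},\dots,u^{(k)}$, consider the matrix with columns $\pm a(u^{(j)})$, with signs chosen to make its diagonal nonnegative. Its rank is at most $D=\binom{m+r}r$, and its spectral radius is at most $1$. Hence its trace is at most $D$. Drawing $u^{(j)}$ from class $j$ shows that $E|a_Y(U)|\le\pi D$.

Let $N_+$ be the number of positive coordinates of $\boldsymbol f^\circ$, and let $F$ be the event of correct classification. On $F$, the sum-to-zero constraint gives $a_Y\ge1/(2N_+)$. By the Cauchy–Schwarz inequality,
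$$P(F)^2\le E[1_F/N_+]\;E[1_FN_+]\le2\pi D\,E[1_FN_+].$$
By (4.3), the last expectation is at most $2+s$, up to an arbitrarily small error. □

## 5. Arbitrary Kernels

For convex losses, [DLS14] reduce general kernels to invariant ones by averaging over rotations. That argument relies on convexity. We instead use Ramsey's theorem to find inputs on which the given kernel already behaves like a radial one.

We apply this to intersections of two halfspaces with margin $\gamma$. Standard margin bounds show that a sample of size polynomial in $1/\gamma$ suffices to learn this class, in any dimension. Below, a prediction counts as correct only if it survives errors of size $\tau$ in the kernel values. The tolerance $\tau>0$ may be arbitrarily small, but it is fixed before the distribution is chosen.

**THEOREM 5.1.** *Fix an integer $m\ge1$ and $\zeta>0$. The following holds for all sufficiently small $\gamma>0$. Let $n\le\gamma^{-m}$ and $\tau>0$. Let $K$ be any positive definite kernel on the unit sphere of $\ell^2$ with $K(x,x)\le1$. Then there are unit vectors $\beta_1,\beta_2$ and a finitely supported law of $(X,Y)$ with these properties.*

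*(a) Both $|\langle\beta_j,X\rangle|$ are at least $\gamma$. The label is $Y=1$ if both inner products are positive, and $Y=-1$ otherwise.*

*(b) With probability at least $1-\zeta$ over the sample, every $f=b+\sum_iv_iK(\cdot,x_i)$ satisfies*
$$P\Big\{Yf(X)\le\tau\sum_i|v_i|\Big\}\ge\frac14-\zeta.$$

**PROOF.** *Step 1: a hard problem in the plane.* This step is an average-case form of an observation in [MP69]. Put $B=(m+1)^2$ and $\lambda=2B^2$. Let $U$ be uniform on the points $(\pm\lambda^i,\pm\lambda^j)$, $1\le i,j\le M$. Let $Y=1$ exactly in the positive quadrant.

Consider a nonzero polynomial of degree at most $m$. It has at most $B$ monomials. Two given monomials have absolute values within a factor $B$ of each other for at most $M$ pairs $(i,j)$. Thus, for all but $B^2M$ pairs, one monomial determines the sign at all four points. The product of these four signs is $1$, whereas the product of the four labels is $-1$. Hence $E_m\ge(1-B^2/M)/4$. Fix $M$ so that $E_m\ge1/4-\zeta/4$.

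Let $d=\lfloor(25\gamma)^{-2}\rfloor$, so that $n\le d^m$ for small $\gamma$. Write $X^0=(U,Z)$ for the padded input of Section 2.1.

*Step 2: a canonical form for $K$.* Fix an even integer $D$ and orthonormal vectors $e_{p,a}$, with $1\le p\le D$ and $a\in\mathbb N$. Map each word $w\in\mathbb N^D$ to $x(w)=D^{-1/2}\sum_pe_{p,w_p}$. We claim that there are numbers $a_I\ge0$, indexed by $I\subset\{1,\dots,D\}$ and with $\sum_Ia_I\le1$, that have the following property. For every $l$, there are $l$-element sets $S_1,\dots,S_D\subset\mathbb N$ such that
$$\Big|K(x(w),x(w'))-\sum_{I\subset\{p:\,w_p=w'_p\}}a_I\Big|\le\frac1l\qquad\text{for }w,w'\in\prod_pS_p.\tag{5.1}$$

The product Ramsey theorem [GRS90] concerns finite colorings of the tuples $(F_1,\dots,F_D)$ of subsets of $\mathbb N$ with prescribed finite sizes. It gives arbitrarily large sets $S_p$ such that all tuples with $F_p\subset S_p$ have the same color. Apply it successively to each order pattern in $\{<,=,>\}^D$ of a pair $(w,w')$, coloring by the rounded value of $K$. Refine the rounding and pass to a subsequence. In the limit we obtain a bounded positive definite kernel $\langle\phi(w),\phi(w')\rangle$ on $\mathbb N^D$ that depends only on the order pattern.

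Now vary only $w_p$ and $w'_p$. Along subsequences, both feature vectors converge weakly, so the two iterated limits of their inner product agree. Thus the patterns $<$ and $>$ at position $p$ give the same value. The limit kernel therefore depends only on the set of positions where the words agree. Möbius inversion defines the $a_I$ and gives (5.1) and $\sum_Ia_I\le1$.

To see that $a_I\ge0$, put
$$\psi_j=\sum_{w\in\{1,2\}^I}(-1)^{\sum_pw_p}\phi(w,j),$$
where $(w,j)$ has symbol $j$ at every position outside $I$. Then $\langle\psi_j,\psi_{j'}\rangle=2^{|I|}a_I$ for $j\ne j'$. A bounded infinite sequence cannot have a constant negative inner product, so $a_I\ge0$.

*Step 3: encoding the problem.* Define $\iota_p=\sum_{I\ni p}2^{-|I|}a_I$. Since $\sum_p\iota_p\le1/2$, we can choose a set $\mathcal A$ of $D/2$ positions with $\iota_p\le1/D$. Mark one symbol in each $S_p$. For $p\in\mathcal A$, draw independent $\omega_p\sim N(0,I_{d+2}/d)$ and uniform phases $\varphi_p$, as for random Fourier features [RR07].

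Encode $x\in\mathbb R^{d+2}$ by a random word with independent positions. At $p\in\mathcal A$, use the marked symbol with probability $\{1+\cos(\langle\omega_p,x\rangle+\varphi_p)\}/4$. In every other case, use a uniformly chosen unmarked symbol of $S_p$. Let $X$ be the unit vector encoding $X^0$.

Consider independent encodings of $x$ and $x'$, and average over the $(\omega_p,\varphi_p)$. The two words share an unmarked symbol at some position with probability at most $D/(l-1)$. They share the marked symbol at each $p\in\mathcal A$ independently, with probability
$$q(x,x')=\frac1{16}\Big(1+\frac12e^{-|x-x'|^2/2d}\Big)\le\frac14.$$
Counting only marked agreements, the sum in (5.1) has mean
$$K^*(x,x')=\sum_{I\subset\mathcal A}a_I\,q(x,x')^{|I|},$$
which is a radial kernel. Its variance is at most
$$\sum_{I,I'\subset\mathcal A,\ I\cap I'\ne\emptyset}a_Ia_{I'}4^{-|I\cup I'|}\le\sum_{p\in\mathcal A}\iota_p^2\le\frac1{2D}.$$
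Take $D$ large and then $l$ large. With probability as close to one as we wish, a test point and the sample satisfy
$$|K(X,x_i)-K^*(X^0,x_i^0)|\le\tau\qquad\text{for all }i\le n.\tag{5.2}$$

It remains to check the margin. For $j=1,2$, consider the vector with coefficient $-\sqrt{d/D}\,\omega_{pj}\sin\varphi_p$ at the marked symbol of each $p\in\mathcal A$, and zero elsewhere. Its norm tends to $1/2$ as $D\to\infty$. Let $\beta_j$ be its normalization. By the law of large numbers,
$$\langle\beta_j,X\rangle\to\frac{U_j\,e^{-|X^0|^2/2d}}{8\sqrt d}\qquad\text{in probability}.$$
Except with probability $e^{-cd}$, we have $|X^0|^2\le2d$. The limit then has the sign of $U_j$ and absolute value at least $1/(8e\sqrt d)>\gamma$.

By Markov's inequality, we can fix the $(\omega_p,\varphi_p)$ so that (5.2) and property (a) each fail with probability $o(1/n)$ as $\gamma\to0$. On the event (5.2), the inequality $Yf(X)>\tau\sum_i|v_i|$ implies that $b+\sum_iv_iK^*(\cdot,x_i^0)$ classifies $X^0$ correctly. Theorem 3.1 and Step 1 therefore give (b) with $\zeta/2$ in place of $\zeta$. Finally, condition the law of $(X,Y)$ on property (a). This changes the joint law of the sample and a test point by $o(1)$ in total variation. □

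## 6. Examples

Both examples are variants of the sector model used in the simulations of [WL07b].

First, let $U$ be uniform on the unit circle, and let two labels alternate over $2p$ equal arcs. Then
$$E_m=\frac{p-m}{2p},\qquad0\le m\le p.$$
For the upper bound, multiply $m$ affine functions whose zero lines cut off $m$ of the positive arcs. For the lower bound, take $2p$ equally spaced points with a uniform offset. A polynomial that errs at $e$ of them has at least $2p-2e$ sign changes on the circle, so $e\ge p-m$.

With $n=d^\alpha$ and non-integer $\alpha<p$, the best error of a radial kernel classifier therefore tends to $(p-\lfloor\alpha\rfloor)/(2p)$, and the RSVM attains it. Each extra factor of $d$ in the sample size gains exactly one arc. Mean-square theory does not detect these steps, because the label is orthogonal to all polynomials of degree less than $p$.

Second, let $U$ be uniform on the disc, divided into $k$ equal sectors with distinct labels. Here $E_1=0$. Under (4.1) with $m\ge1$, the error of the RSVM tends to zero. By Theorem 4.3(b), the accuracy of the RMSVM is asymptotically at most
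$$\sqrt{(2+s)(m+1)(m+2)/k}.$$
For fixed $s$ and $m$ and large $k$, one truncated machine is thus almost always right and the other almost always wrong, although both losses are Fisher consistent.

## 7. Discussion

For problems padded with many Gaussian noise variables, the RSVM with a suitably tuned Gaussian kernel is asymptotically as accurate as any radial kernel expansion on the same sample. Further gains require a different kind of model, such as one that selects variables or learns a metric.

Three limitations remain. Theorem 4.2 concerns solutions that are nearly globally optimal, and we do not show that the d.c. algorithm of [WL07b] finds one. The transitions at $n\asymp d^m$ are not covered, and neither is dependent or non-Gaussian noise. Finally, Theorem 5.1 needs a kernel fixed in advance, a positive tolerance, and a dimension of Ramsey size. It does not resolve the problem raised in [KMS20] for randomized kernels in polynomial dimension.

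## References

[BLSS12] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

[BMT19] M. Bun, N. S. Mande, and J. Thaler. Sign-rank can increase under intersection. In *ICALP*, 2019.

[CW01] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

[DLS14] A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014.

[DWY21] K. Donhauser, M. Wu, and F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. In *ICML*, 2021.

[GMMM21] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *The Annals of Statistics*, 49:1029–1054, 2021.

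[GRS90] R. L. Graham, B. L. Rothschild, and J. H. Spencer. *Ramsey Theory*. Wiley, second edition, 1990.

[KMS20] P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

[LLW04] Y. Lee, Y. Lin, and G. Wahba. Multicategory support vector machines: theory and application to the classification of microarray data and satellite radiance data. *Journal of the American Statistical Association*, 99:67–81, 2004.

[LS06] Y. Liu and X. Shen. Multicategory $\psi$-learning. *Journal of the American Statistical Association*, 101:500–509, 2006.

[Mau16] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, 2016.

[MP69] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[Naz03] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, pages 169–187. Springer, 2003.

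[RR07] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[Sch38] I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39:811–841, 1938.

[SHS06] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52:4635–4643, 2006.

[WL07a] Y. Wu and Y. Liu. Robust truncated hinge loss support vector machines. *Journal of the American Statistical Association*, 102:974–983, 2007.

[WL07b] Y. Wu and Y. Liu. On multicategory truncated-hinge-loss support vector machines. In *Prediction and Discovery*, Contemporary Mathematics 443, pages 49–58. American Mathematical Society, 2007.

[WLLM19] C. Wei, J. D. Lee, Q. Liu, and T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. In *NeurIPS*, 2019.
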